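# Optimal Deterministic Policies for Budgeted Markov Decision Processes Are Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact solution of a finite, fully observable, discounted MDP with a single constraint on expected spend, when the policy may use its history but may not randomize. Optimal policies of this kind exist, satisfy a Bellman equation in which the budget is part of the state, and can be approximated in value to any accuracy. We show that they need not be computable.

Our first contribution is a universality theorem. For each rational discount factor we construct *one* MDP with rational data in which every nonempty effectively closed set of binary sequences is computationally equivalent to the set of optimal policies at some rational budget. Optimal policies always form such a set, so this determines exactly how uncomputable they can be. In particular, there is a rational budget at which *no* optimal policy is computable, and no algorithm maps each budget to an optimal first action.

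Our second contribution concerns the budget-value curve. In the same MDP, it is undecidable whether a budget level is useful, whether finite memory suffices at that level, and which of two budgeted values is larger. If rewards are discounted at two rates, it is also undecidable whether a rational value can be attained within a single rational budget.

## 1 Introduction

A *constrained Markov decision process (CMDP)* asks for a policy of greatest expected reward among those whose expected cost respects a budget [1]. If the policy may randomize, a linear program solves the problem. Randomization is often unwelcome, however, for instance when decisions must be reproducible, and deterministic policies have accordingly received much attention [7, 8, 10, 11, 12, 18].

Boutilier and Lu [3] introduced *budgeted MDPs (BMDPs)* to study value as a function of the budget. Their dynamic program (DP) for deterministic policies chooses an action and divides the remaining budget among the successor states. With a finite horizon, the resulting value function (VF) is a step function with finitely many *useful* budget levels. For infinite horizons they note that finiteness may fail, and turn to finite-horizon approximations. McMahan [18] later gave a fully polynomial-time approximation scheme for deterministic policies under one constraint. To our knowledge, the published lower bounds for one constraint stop at NP-hardness. This leaves a basic question: can the infinite-horizon problem be solved exactly by any algorithm?

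We show that it cannot. Even for a single instance, no program need exist that *executes* an optimal policy. For every rational discount factor $\gamma\in(0,1)$ we construct a fixed BMDP $M_\gamma$, with rational data, that has the following properties.

- Finding an infinite path through any infinite computable binary tree is equivalent to acting optimally in $M_\gamma$ at a suitable rational budget (Thm. 7). No BMDP poses a harder problem (Prop. 1).
- At one rational budget, every optimal deterministic policy is uncomputable. Moreover, no algorithm takes a budget and returns an optimal first action (Cor. 8).
- The set of useful rational budget levels is undecidable, as is the set of budgets at which finite memory suffices (Thm. 9).

The approximation scheme is the main obstacle to such results. With one inequality constraint, a small error in a simulated computation costs only a small amount of reward, and an error on one branch of the process can be offset on another. Our construction makes such offsets *slightly wasteful*. Histories act as tokens, and offsetting an error uses more tokens than correct behavior does. A penalty falls due whenever the tokens run out, so an error brings the next penalty forward. All correct computations incur their penalties at the same times, and hence are all optimal.

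Sec. 2 gives background and discusses related work. Sec. 3 establishes what can be computed. We describe the simulation in Sec. 4 and derive its consequences in Sec. 5. The longer proofs appear in the appendix.

## 2 Background and Related Work

### 2.1 Budgeted MDPs

A BMDP has a finite state set, a finite nonempty action set at each state, transition probabilities $p^a_{ii'}$, rewards $r^a_i$, costs $c^a_i$, and a discount factor $\gamma\in(0,1)$. All data are rational. Following [3], costs are nonnegative and every state has an action of cost zero.

Throughout, a *policy* is a deterministic map from finite state histories to actions. It has *finite memory* if a finite automaton implements it. Given an initial state $i$, let $R(\pi)$ and $C(\pi)$ be the expected discounted reward and cost of $\pi$. For $b\ge0$, define

$$V_D(i,b)=\max\{R(\pi): C(\pi)\le b\}.$$

A maximizer is *optimal at* $(i,b)$. Let $R^t$, $C^t$ and $V^t_D$ be the $t$-stage versions of these quantities, with terminal utility zero. Then $V^t_D$ satisfies the recursion of [3]:

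$$V^t_D(i,b)=\max\Big\{r^a_i+\gamma\sum_{i'}p^a_{ii'}V^{t-1}_D(i',b_{i'})\ :\ c^a_i+\gamma\sum_{i'}p^a_{ii'}b_{i'}\le b\Big\},$$

where the maximum ranges over actions $a$ and budgets $b_{i'}\ge0$.

Budget $b$ is *useful* at $i$ if $V_D(i,b)>V_D(i,b')$ whenever $0\le b'<b$. Equivalently, every optimal policy at $(i,b)$ spends exactly $b$.

### 2.2 Deterministic Policies under Constraints

Chen and Blankenship [7] and Chen and Feinberg [8] developed DP equations for non-randomized constrained control. For *stationary* deterministic policies the decision problem is NP-complete [6, 12] and can be solved by integer programming [11]. Delgrange *et al.* [10] treat policies with a given amount of memory, and observe that arbitrarily much may be required. Infinite memory can be necessary with several discounted objectives [5]. None of these results excludes an exact algorithm for a single budget.

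Undecidability is known in richer models. These include partially observable MDPs [15], MDPs with branching-time specifications [4], equilibria of stochastic games [22], and stochastic games with multiple objectives and deterministic strategies [9]. Those reductions use hidden state, nested probability constraints, or other players to enforce a simulation. A BMDP has none of these.

We borrow several standard ideas. Detecting faulty steps through an irreversible loss of tokens is familiar from lossy counter machines [17]. Our treatment of negative costs is potential-based shaping [20]. Specker [21] showed that a computable real function on an interval can attain its maximum only at uncomputable points. Our results exhibit that phenomenon in a finite MDP.

### 2.3 Effectively Closed Sets and Counter Programs

Fix a standard numbering of Turing machines by $n\ge1$. Let $\mathcal P_n$ be the set of infinite binary sequences having no prefix among the strings enumerated by machine $n$. These are the *effectively closed sets*, or $\Pi^0_1$ classes [14]. They are exactly the sets of infinite paths through computable binary trees.

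A *counter program* is a finite directed multigraph in which every node has an outgoing edge. Each edge is labeled $\mathrm{inc}(j)$, $\mathrm{dec}(j)$ or $\mathrm{zero}(j)$, for a counter $j\in\{1,\dots,D-1\}$. Some nodes are *accepting*; start nodes never are. On input $n\ge1$, counter 1 holds $n$ and the others hold zero.

A path from the start node is *legal* if it decrements only positive counters and crosses $\mathrm{zero}(j)$ only when counter $j$ is zero. A *run* is an infinite legal path. An *accepting path* is a legal path of even length that ends at an accepting node. Counter programs can simulate Turing machines [19].

## 3 Computable Aspects of Budgeted MDPs

We begin with the upper bound that our construction will match.

**Proposition 1.** *Let $b\ge0$ be rational and $\rho=\max_{i,a}|r^a_i|/(1-\gamma)$. Then $|V_D(i,b)-V^t_D(i,b)|\le\rho\gamma^t$. The optimal policies at $(i,b)$, coded in binary, form a nonempty effectively closed set.*

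The proof is in the appendix. Intuitively, overspending and suboptimality both become evident after finitely many stages.

It will be convenient to use costs of both signs. This is harmless.

**Observation 2.** *Arbitrary rational costs can be effectively replaced by nonnegative rational costs, with a zero-cost action at every state, so that the cost of every policy from state $i$ changes by the same rational amount.*

To see this, let $J(i)$ be the minimum expected discounted cost from $i$. It is rational and can be found by linear programming. Replace $c^a_i$ by

$$c^a_i+\gamma\sum_{i'}p^a_{ii'}J(i')-J(i).$$

By the Bellman equation, this is nonnegative and vanishes for some $a$. The added terms telescope, so $C(\pi)$ becomes $C(\pi)-J(i)$.

## 4 Simulating Counter Programs with One Budget

### 4.1 The Construction

Fix a counter program and a rational $\gamma\in(0,1)$. Choose an integer $Q\ge\max(100D,\,3/\gamma)$, and set

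$$q=1/Q,\qquad p=q/\gamma\le1/3.$$

We call $1,\dots,D$ *colors*. Color $j<D$ represents counter $j$, and color $D$ is padding. Every state other than the sink has a *sign* $\sigma\in\{+,-\}$. The states are:

- a *node state* $(w,\sigma)$ for each node $w$;
- an *edge state* $(e,\sigma)$ for each edge $e$;
- two *token states* $(u,\sigma,1)$ and $(u,\sigma,2)$ for each color $u$;
- an absorbing *sink*, with no cost or reward.

Each action below leads to each of its listed successors with probability $p$, and otherwise to the sink.

- **Node state $(w,\sigma)$.** One may choose an edge $e$ leaving $w$ and *read* a color $u$. We require $u=j$ if $e$ is $\mathrm{dec}(j)$, and $u\ne j$ if $e$ is $\mathrm{zero}(j)$. The successors are $(e,\sigma)$, $(u',-\sigma,1)$ and $(D,-\sigma,2)$, where $u'=D$ if $e$ is a decrement and $u'=u$ otherwise. If $w$ is accepting and $\sigma=+$, one may instead *stop*, which lists no successor.
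- **Edge state $(e,\sigma)$.** One may *read* any color $u$, except that $u\ne j$ if $e$ is $\mathrm{zero}(j)$. The successors are $(e,\sigma)$, $(u,-\sigma,1)$ and $(D,-\sigma,2)$. One may instead *turn*. The successors are then $(w',-\sigma)$ and $(u',-\sigma,1)$, where $w'$ is the head of $e$, and $u'=j$ if $e$ is $\mathrm{inc}(j)$ and $u'=D$ otherwise.
- **Token state.** One may *wait*, whose successor is the same state, or *fire*, which lists no successor.

Costs and rewards depend on the sign of the current state and on the color $u$ read or fired.

| Action | Cost | Reward |
|---|---|---|
| read, sign $+$ | $u$ | $4u$ |
| fire, sign $+$ | $-u$ | $-4u$ |
| read, sign $-$ | $-u$ | $-2u$ |
| fire, sign $-$ | $u$ | $2u$ |
| turn | $0$ | $-1$ |
| stop | $-1$ | $0$ |
| wait | $0$ | $0$ |

The process begins at $(w,+)$, where $w$ is the start node. Fix a policy. Every history that can occur at time $t$ and avoids the sink has probability $p^t$. The action taken there therefore has weight $q^t$ in both $C$ and $R$.

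At most one of these histories ends in a node or edge state; we call it the *leader*. The others are *tokens*, each created by an earlier action of the leader. Different tokens have different histories. A policy thus amounts to a sequence of leader actions, together with a separately chosen firing time (possibly never) for each token. These histories are mutually exclusive outcomes, but they all draw on the same expected budget.

We supply the input $n$ through the budget

$$b_n=1+q+\dots+q^{n-1}.$$

For bookkeeping, add $n$ *virtual tokens* of color 1 and sign $+$, present from the start, which fire at times $0,\dots,n-1$. We call totals that include them *net*. Net cost is $C-b_n$ and net reward is $R-4b_n$. The budget constraint says that net cost is at most zero.

### 4.2 Faithful Phases

A *phase* begins whenever the leader is in a node state. Phases are numbered from zero.

**Definition 1.** Suppose a phase begins with $\ell\ge1$ unfired tokens, all having the leader's sign. Call these tokens *old*. The phase is *faithful* if:

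- the leader reads $\ell$ times and then turns;
- at the time of each read, exactly one old token fires, and it has the color being read;
- no other token fires during these $\ell+1$ steps.

In a faithful phase each read cancels a firing, leaving only the penalty for turning. The leader reads every old token and copies it with the opposite sign. Thus it can use $\mathrm{zero}(j)$ only if color $j$ is absent. It can use $\mathrm{dec}(j)$ only if color $j$ is present, in which case one copy becomes padding. An increment adds the appropriate color at the turn. Whichever edge is used, the next phase begins with $2\ell+1$ tokens. Induction gives the following.

**Observation 3.** *Suppose phases $0,\dots,k-1$ are faithful. Their edges form a legal path. Phase $k$ begins with $2^k(n+1)-1$ unfired tokens, all having the leader's sign, and the number of color $j<D$ equals counter $j$. Each phase $h<k$ has net cost zero and net reward $-q^{\tau_h}$, where its turn occurs at time*

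$$\tau_h=(2^{h+1}-1)(n+1)-1.$$

A policy *follows a run* if all its phases are faithful and their edges form that run. It *follows an accepting path* if it traverses the path in faithful phases and then stops. Since the turn times do not depend on the edges chosen, every policy that follows a run has reward

$$v_n=4b_n-\sum_{k\ge0}q^{\tau_k}.$$

### 4.3 Optimal Policies Are Faithful

The dynamics do not force faithfulness. The leader might read a color that is absent, and cover the discrepancy by firing many tokens later. We first show that there are not enough old tokens to do this and still complete the phase.

**Lemma 4.** *Let $u_0,\dots,u_{\ell-1}\in\{1,\dots,D\}$ and $u_\ell\in\{0,\dots,D\}$. Suppose at most $\ell$ tokens fire at times $t\ge0$, and let $s_t$ be the sum of the colors fired at time $t$. If*

$$\Big|\sum_{t\le\ell}u_tq^t-\sum_{t\ge0}s_tq^t\Big|\le\tfrac78q^\ell,$$

*then $u_\ell=0$, and at each time $t<\ell$ exactly one token fires, with color $u_t$.*

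Newly created tokens are no help, because they have the opposite sign. Saving a unit of budget through sign $+$ loses four units of reward, while spending it through sign $-$ gains only two. Together these facts give our key estimate.

**Lemma 5.** *Suppose a phase begins with a read and with $\ell\ge1$ unfired tokens, all having the leader's sign. Measure time from the start of the phase. Let $\bar C$ and $\bar R$ be the net cost and net reward from then on, and let $N$ be the sum of $q^t$ over all turn times from then on. If $\bar C\le0$ and the phase is not faithful, then*

$$\bar R+\tfrac12N\le-\tfrac54q^\ell.$$

Both lemmas are proved in the appendix. By comparison, remaining faithful forever loses at most $q^\ell/(1-q)<\frac54q^\ell$. No later behavior can therefore make up for an unfaithful phase.

**Theorem 6.** *For any counter program and input $n\ge1$:*

*(a) Every run is followed by a policy computable from $n$ and the run. Every policy that follows a run has $C=b_n$ and $R=v_n$.*

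*(b) Every accepting path is followed by a policy with $R>v_n$. Every policy that follows an accepting path has $C<b_n$.*

*(c) Every other policy with $C\le b_n$ has $R<v_n$.*

In particular, if a program has a run and no accepting path, the optimal policies are exactly those that follow its runs.

## 5 Uncomputability of Policies and Budget Levels

We obtain $M_\gamma$ by applying the construction to one fixed counter program, described in the appendix, and then making costs nonnegative using Obs. 2.

### 5.1 Optimal Policies

The main component of the program guesses a binary sequence, and blocks if machine $n$ ever enumerates one of its prefixes. An optimal policy must avoid every guess that will eventually block, however late that happens.

**Theorem 7.** *For every rational $\gamma\in(0,1)$ there are a BMDP $M_\gamma$ with discount factor $\gamma$, a state $i_0$, a computable sequence of rational budgets $\beta_1,\beta_2,\dots$, and two algorithms with the following properties whenever $\mathcal P_n\ne\emptyset$.*

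*(a) Given $n$ and oracle access to any optimal policy at $(i_0,\beta_n)$, the first algorithm computes a member of $\mathcal P_n$. Its first bit is determined by the policy's first action.*

*(b) Given $n$ and oracle access to any member of $\mathcal P_n$, the second algorithm computes an optimal policy at $(i_0,\beta_n)$.*

Together with Prop. 1, this is a complete characterization. Up to computable translation of solutions, the problems "find an optimal policy" for BMDPs at rational budgets are exactly the problems "find a member" for nonempty effectively closed sets.

**Corollary 8.** *In $M_\gamma$:*

*(a) There is a rational $b$ such that no optimal policy at $(i_0,b)$ is computable.*

*(b) No algorithm, given a rational $b$, returns the first action of an optimal policy at $(i_0,b)$.*

*(c) For each $b$, all sufficiently long horizons of the DP yield only optimal first actions, but no computable function of $b$ bounds the horizon required.*

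### 5.2 Useful Budget Levels

The stop action lets us transfer undecidability to the VF. If a simulated machine halts, an optimal policy stops and leaves some budget unspent. Otherwise it spends the entire budget and earns $v_n$. This number is irrational, because the gaps between the $\tau_k$ are unbounded.

**Theorem 9.** *The BMDP $M_\gamma$ has states $i_1,i_2$ for which each of the following is undecidable, given rational budgets $b,b'$:*

*(a) whether $b$ is useful at $i_1$;*

*(b) whether some optimal policy at $(i_1,b)$ has finite memory;*

*(c) whether $V_D(i_1,b)$ is rational;*

*(d) whether $V_D(i_1,b)>V_D(i_2,b')$.*

Comparisons such as (d) are the basic step in allocating budget between customers in different states.

The values $v_n$ are in fact transcendental. With $z=q^{n+1}$ we have $\sum_kq^{\tau_k}=q^{-n-2}\sum_{k\ge1}z^{2^k}$, and Mahler [16] proved that the latter series is transcendental for algebraic $z$ with $0<|z|<1$.

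### 5.3 Rational Value Thresholds

In the *weighted discounted* model of Feinberg and Shwartz [13], a criterion may combine streams discounted at different rates. Suppose a BMDP has a second rational reward function, with a rational discount factor $\gamma'\in(0,1)$ and expected total $R'(\pi)$. We can choose this stream so that each turn refunds the penalty of the next faithful turn. The infinite series in $v_n$ then telescopes to a rational number.

**Theorem 10.** *Given a BMDP with a second reward stream, an initial state, and rationals $b$ and $v$, it is undecidable whether some policy has $C(\pi)\le b$ and $R(\pi)+R'(\pi)\ge v$.*

## 6 Concluding Remarks

Adding one expected-budget constraint to a finite discounted MDP can make every optimal deterministic policy uncomputable. The finite description of the VF given by Boutilier and Lu therefore has no infinite-horizon counterpart from which useful levels or optimal actions can be read off. Our results concern exact optimality: randomized optima and near-optimal deterministic policies remain computable.

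We leave two questions open. The first is whether $V_D(i,b)\ge v$ is decidable for rational $b,v$ and a single discount factor. Even with one state, this includes the target discounted-sum problem [2]. The second is what happens when reward is discounted and spend is not, as in the experiments of [3]. Our proof uses a rate of exchange between cost and reward that is constant over time, so it does not cover that variant.

## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[2] U. Boker, T. A. Henzinger, and J. Otop. The target discounted-sum problem. In *LICS*, 2015.

[3] C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. In *UAI*, 2016. Extended version, May 2016.

[4] T. Brázdil, V. Brožek, V. Forejt, and A. Kučera. Stochastic games with branching-time winning objectives. In *LICS*, 2006.

[5] K. Chatterjee, V. Forejt, and D. Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. In *LPAR*, 2013.

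[6] K. Chatterjee, R. Majumdar, and T. A. Henzinger. Markov decision processes with multiple objectives. In *STACS*, 2006.

[7] R. C. Chen and G. L. Blankenship. Dynamic programming equations for discounted constrained stochastic control. *IEEE Transactions on Automatic Control*, 49(5), 2004.

[8] R. C. Chen and E. A. Feinberg. Non-randomized policies for constrained Markov decision processes. *Mathematical Methods of Operations Research*, 66, 2007.

[9] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche. On stochastic games with multiple objectives. In *MFCS*, 2013.

[10] F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour. Simple strategies in multi-objective MDPs. In *TACAS*, 2020. arXiv:1910.11024.

[11] D. Dolgov and E. Durfee. Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors. In *IJCAI*, 2005.

[12] E. A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25(1), 2000.

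[13] E. A. Feinberg and A. Shwartz. Constrained Markov decision models with weighted discounted rewards. *Mathematics of Operations Research*, 20(2), 1995.

[14] C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173, 1972.

[15] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[16] K. Mahler. Arithmetische Eigenschaften der Lösungen einer Klasse von Funktionalgleichungen. *Mathematische Annalen*, 101, 1929.

[17] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science*, 297, 2003.

[18] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *NeurIPS*, 2024. arXiv:2405.14183.

[19] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

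[20] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

[21] E. Specker. Der Satz vom Maximum in der rekursiven Analysis. In *Constructivity in Mathematics*. North-Holland, 1959.

[22] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science*, 7(3), 2011.

## A Appendix: Proofs of Main Results

**Proof of Proposition 1.** The set of policies is compact in the product topology, and $R$ and $C$ are continuous on it. Always taking a zero-cost action is feasible. Hence an optimal policy exists.

Truncating a feasible policy leaves it feasible, since costs are nonnegative. Conversely, a feasible $t$-stage policy extends feasibly by zero-cost actions. Either operation changes reward by at most $\rho\gamma^t$, which proves the bound.

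It follows that $\pi$ is optimal if and only if, for every $t$,

$$C^t(\pi)\le b\quad\text{and}\quad R^t(\pi)\ge V^t_D(i,b)-2\rho\gamma^t.$$

Necessity follows from the bound, and sufficiency by letting $t\to\infty$. Each test is decidable and involves finitely many decisions of $\pi$. Code a policy by listing its actions in fixed-length binary blocks, with histories ordered by length. We can then enumerate the prefixes that fail a test or contain an invalid action. $\square$

**Proof of Lemma 4.** Let $f_t$ be the number of tokens fired at time $t$, so that $f_t\le s_t\le Df_t$. Let $f^*=\sum_{t>\ell}f_t$. Define integers

$$y_{-1}=0,\qquad y_t=Qy_{t-1}+u_t-s_t\quad(0\le t\le\ell).$$

The hypothesis says that $|y_\ell-z|\le7/8$, where

$$z=\sum_{t>\ell}s_tq^{t-\ell}\in[0,\,f^*D/Q].$$

Since $y_\ell$ is an integer, $y_\ell\ge0$. If $y_\ell\ge1$, then $f^*\ge(Q/D)(y_\ell-7/8)\ge100y_\ell/8$. In all cases, therefore,

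$$f^*\ge2y_\ell.\tag{1}$$

If $y_{t-1}\le-1$, then $y_t\le-Q+D\le-1$. A negative term would thus force $y_\ell<0$. Hence every $y_t$ is nonnegative.

Put $g_t=f_t+2y_t-2y_{t-1}$ for $0\le t\le\ell$. There are three cases.

1. If $y_{t-1}\ge1$, then $Qy_{t-1}\le y_t+s_t\le D(f_t+2y_t)$. Hence $g_t\ge98y_{t-1}\ge2$.
2. If $y_{t-1}=0$ and $y_t\ge1$, then $g_t\ge2$.
3. If $y_{t-1}=y_t=0$, then $s_t=u_t$ and $g_t=f_t$. This is at least 1 when $u_t>0$.

Thus $g_t\ge1$ for $t<\ell$, and $g_\ell\ge0$. On the other hand, Eq. 1 gives

$$\sum_{t\le\ell}g_t=\sum_{t\le\ell}f_t+2y_\ell\le\sum_{t\ge0}f_t\le\ell.$$

So $g_t=1$ for $t<\ell$, and $g_\ell=0$. The third case must hold at every $t$. This gives $f_t=1$ and $s_t=u_t$ for $t<\ell$. It also gives $f_\ell=0$, and hence $u_\ell=s_\ell=0$. $\square$

**Proof of Lemma 5.** For each sign $s$, let $X_s$ be the sum of $uq^t$ over all reads of sign $s$, minus the corresponding sum over all firings of sign $s$. In these sums, count a stop as a read of color 1 and sign $-$. Let $H=q^t$ if the leader stops at time $t$, and $H=0$ if it never stops. The table in Sec. 4.1 gives

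$$\bar C=X_+-X_-,\qquad \bar R=G+2H-N,\qquad\text{where }G=4X_+-2X_-.$$

Let $\sigma$ be the leader's initial sign, and write $X=X_\sigma$ and $X'=X_{-\sigma}$. Since $\bar C\le0$, we have $G=4\min(X,X')-2\max(X,X')$. Consequently,

$$G\le2X,\qquad G\le2X',\qquad G\le4X'-2X.\tag{2}$$

Let $m$ be the time of the first turn, with $m=\infty$ if there is none. Put $\mu=\min(m,\ell)$ and $\varepsilon=Dq/(1-q)\le1/99$. Every leader action before time $m$ is a read of sign $\sigma$. Reads of the opposite sign, and any stop, therefore occur after time $\mu$. If $F\ge0$ is the sum of $uq^t$ over firings of sign $-\sigma$, then

$$X'\le\varepsilon q^\mu-F,\qquad H\le\varepsilon q^\mu.\tag{3}$$

We bound $\bar R+N/2=G+2H-N/2$ in three cases.

*Case 1: $m<\ell$.* Here $N\ge q^m$. By Eqns. 2 and 3,

$$G+2H-\tfrac12N\le(4\varepsilon-\tfrac12)q^m\le-\tfrac14q^{\ell-1}\le-\tfrac54q^\ell.$$

*Case 2: $m\ge\ell$ and $|X|\ge\frac34q^\ell$.* Use $G\le2X$ if $X<0$, and $G\le4X'-2X$ otherwise. Either way $G\le(4\varepsilon-\frac32)q^\ell$, so

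$$G+2H\le(6\varepsilon-\tfrac32)q^\ell\le-\tfrac54q^\ell.$$

*Case 3: $m\ge\ell$ and $|X|<\frac34q^\ell$.* For $t\le\ell$, let $u_t$ be the color read at time $t$, with $u_\ell=0$ if $m=\ell$. Let $s_t$ be the sum of the colors of the *old* tokens fired at time $t$. Then

$$X=\sum_{t\le\ell}u_tq^t-\sum_{t\ge0}s_tq^t+E_1-E_2.$$

Here $E_1$ accounts for reads of sign $\sigma$ after time $\ell$, so $0\le E_1\le\varepsilon q^\ell$. The term $E_2$ accounts for firings of new tokens of sign $\sigma$. Such tokens are created only by actions after time $m$, at most two per step, and each fires at most once, after its creation. Hence $0\le E_2\le2\varepsilon q^\ell$.

Since $\frac34+2\varepsilon\le\frac78$, Lemma 4 applies. It shows that $m=\ell$ and that the old tokens fire exactly as Defn. 1 requires. As the phase is not faithful, some new token must fire by time $\ell$. That token has sign $-\sigma$, so $F\ge q^\ell$. Eqns. 2 and 3 now give

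$$G+2H\le(4\varepsilon-2)q^\ell\le-\tfrac54q^\ell.\qquad\square$$

**Proof of Theorem 6.** Any legal path can be traversed in faithful phases. In each phase, read and fire the old tokens in a fixed order, moving a token of color $j$ to the front if the edge is $\mathrm{dec}(j)$. By Obs. 3, legality ensures that all these reads are available. The prescribed firing times of the virtual tokens cause no difficulty, since they all have the same color. Use a default action at histories of probability zero. The resulting policy is computable from $n$ and the path. The cost and reward in (a) follow from Obs. 3.

Suppose a policy follows an accepting path of length $k$. Its faithful phases have net cost zero, and stopping has negative cost. All remaining tokens have sign $+$, so firing them can only lower the cost. Thus $C<b_n$. If none of them fires, then $R=4b_n-\sum_{h<k}q^{\tau_h}>v_n$. This proves (b).

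Any other policy has a first unfaithful phase $k$, which begins with a read. The earlier phases have net cost zero. So if $C\le b_n$, the net cost from phase $k$ onward is at most zero, and Lemma 5 applies. Return to the original time origin, and let $N_k$ be the sum of $q^t$ over the turns from phase $k$ onward. We obtain

$$R+\tfrac12N_k\le4b_n-\sum_{h<k}q^{\tau_h}-\tfrac54q^{\tau_k}.\tag{4}$$

Since $\sum_{h\ge k}q^{\tau_h}\le q^{\tau_k}/(1-q)<\frac54q^{\tau_k}$, this gives $R<v_n$. $\square$

**Proof of Theorem 7.** We use two programming devices. To *guess* a bit, the program enters, with counter 2 empty, a node whose outgoing edges are $\mathrm{zero}(2)$ and $\mathrm{inc}(2)$. To *block*, it enters a node whose only edge is a loop labeled $\mathrm{dec}(1)$; no run visits that node. All other computation is deterministic.

Take a counter program with three disjoint components, having start nodes $w_0,w_1,w_2$. On input $n$ they act as follows.

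- From $w_0$, the first edge guesses a bit $x_0$. Then, for $h=1,2,\dots$, the program simulates $h$ steps of machine $n$. It blocks if a prefix of $x_0\cdots x_{h-1}$ has been enumerated, and otherwise guesses $x_h$.
- From $w_1$, the program simulates machine $n$. If the machine halts, the program enters an accepting node with a loop labeled $\mathrm{inc}(1)$. This is the only accepting node.
- At $w_2$, the only edge is a loop labeled $\mathrm{inc}(1)$.

Let $M_\gamma$ result from Sec. 4.1 and Obs. 2. Put $i_s=(w_s,+)$ for $s=0,1,2$. The budget $b_n$ at $i_s$ becomes $b_n-J(i_s)$, and the optimal policies are unchanged. This budget is nonnegative: under the original costs, a policy that is faithful in phase 0, and afterwards only reads and waits, has $C\le b_n$. Set $\beta_n=b_n-J(i_0)$.

Runs from $w_0$ correspond, computably in both directions, to members of $\mathcal P_n$, and there is no accepting path from $w_0$. If $\mathcal P_n\ne\emptyset$, Thm. 6 shows that the optimal policies are exactly those that follow runs.

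Given such a policy, query it at the leader's successive histories. Each answer determines the next leader history, so the queries reveal the run and its guessed bits. The first action reveals $x_0$. This proves (a). Conversely, a member of $\mathcal P_n$ determines a run, and Thm. 6(a) converts that run into an optimal policy. This proves (b). $\square$

**Proof of Corollary 8.** Let $\varphi_0,\varphi_1,\dots$ enumerate the partial computable functions. Let $\mathcal D$ consist of the binary sequences $x$ with $x_h\ne\varphi_h(h)$ whenever $\varphi_h(h)$ is defined. This set is nonempty and effectively closed. It has no computable member, since a member computed by $\varphi_h$ would differ from itself at $h$. Part (a) follows from Thm. 7(a).

For (b), given $h$, construct a machine $n(h)$ that enumerates the one-bit string $\varphi_h(h)$ if this value is defined and binary, and otherwise enumerates nothing. The set $\mathcal P_{n(h)}$ is always nonempty. An optimal first action at $(i_0,\beta_{n(h)})$ yields a bit different from $\varphi_h(h)$. An algorithm for such actions would therefore compute a member of $\mathcal D$.

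For (c), an action is a feasible first action, at any positive horizon, exactly when its cost is at most $b$. The argument for Prop. 1 shows that the best $t$-stage value with that first action converges to the best infinite-horizon value with that first action. There are finitely many actions, so for large $t$ every maximizing action is optimal. A computable bound on the required $t$ would contradict (b). $\square$

**Proof of Theorem 9.** Let $b=b_n-J(i_1)$ and $b'=b_n-J(i_2)$. By Thm. 6, $V_D(i_2,b')=v_n$.

Suppose machine $n$ does not halt. From $w_1$ there is then a run and no accepting path. By Thm. 6, every optimal policy spends exactly $b$ and earns $v_n$. Hence $b$ is useful and $V_D(i_1,b)=V_D(i_2,b')$. The base-$Q$ expansion of $\sum_kq^{\tau_k}$ is not eventually periodic, so $v_n$ is irrational. A finite-memory policy has rational reward, because its values uniquely solve a finite rational linear system. No such policy is optimal.

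Suppose instead that machine $n$ halts. The loop at the accepting node provides an accepting path of even length. By Thm. 6, $V_D(i_1,b)>v_n$, and every optimal policy follows an accepting path and spends less than $b$. Thus $b$ is not useful. An optimal policy fires no token after its last turn, since doing so lowers reward and is unnecessary for feasibility. After finitely many steps it only waits, so it can be implemented with finite memory, and its reward is rational.

Deciding any of (a)–(d) would therefore decide the halting problem. $\square$

**Proof of Theorem 10.** Given a Turing machine, construct a counter program with no accepting node that begins with an increment, simulates the machine, and blocks if it halts. Use input $n=1$. The program has a run exactly when the machine does not halt. In the construction of Sec. 4.1 we then have

$$b_1=1,\qquad\tau_0=1,\qquad\tau_{k+1}=2\tau_k+3.$$

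Let $\gamma'=\gamma q$, and let the second reward be $q^3$ for a turn and zero for all other actions. Since $\gamma'p=q^2$, a turn at time $t$ contributes $q^{2t+3}$ to $R'$. A policy that follows a run has $C=1$ and

$$R+R'=4-\sum_{k\ge0}q^{\tau_k}+\sum_{k\ge0}q^{\tau_{k+1}}=4-q.$$

Any other policy with $C\le1$ has a first unfaithful phase $k$. Because $q^{2t+3}\le q^t/2$, it satisfies

$$R'\le\sum_{h<k}q^{\tau_{h+1}}+\tfrac12N_k.$$

Combining this with Eq. 4 gives

$$R+R'\le4-q^{\tau_0}+q^{\tau_k}-\tfrac54q^{\tau_k}<4-q.$$

Hence value $4-q$ is attainable within budget 1 exactly when the machine does not halt. Obs. 2 converts this instance into one with nonnegative costs. The shifted budget is nonnegative, as in the proof of Thm. 7. $\square$
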